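# Architecture-independent bounds for Perfect Learning from stochastic examples by networks of Ising perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from stochastic examples when $K$ perceptrons with random Ising weights share $N$ Gaussian inputs and feed an arbitrary known circuit, which may be deep and noisy. We let $N\to\infty$ at fixed $K$ and put no limit on computing time. Suppose that the mean output of a hidden unit is odd, non-decreasing and of order $|u|^\delta$ near zero field. For $\delta\le1/2$ we prove that $C/\lambda$ examples per weight determine all the weights, up to the order and signs of the units. Here $\lambda$ is an explicit variance share, and $C$ depends neither on $K$ nor on the circuit. If the label noise is bounded away from zero, this matches an information-theoretic lower bound up to a constant factor. If the units have finite Fisher information, as regular units with $\delta>1/2$ do, no network has Perfect Learning. For sign units that play equivalent roles we find the best constant: the threshold times the variance of the rule is at most $2\pi\ln2/(\pi-2)$. If the circuit is also a balanced Boolean function followed by output noise, the threshold is at most $\pi/(\pi-2)$ times the Shannon limit, and the ratio tends to one for noise-sensitive circuits.

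## 1. Introduction

A student with discrete weights can identify its teacher exactly from a number of examples proportional to the number of weights. This Perfect Learning (PL) was found for the noiseless Ising perceptron [1, 2]. It sets in at about $1.25$ examples per weight, not far above the one example per weight that information theory demands. Multilayer networks have since been studied by the replica method, one family of architectures at a time [3, 4, 10].

Noise can destroy the PL. Seung [5] classified general Ising networks by an annealed bound, in terms of two exponents that must be found separately for each network. For a single perceptron, Uezu and Kabashima [6] and Uezu [7] traced the answer to a local property of the rule. If the mean label is of order $|u|^\delta$ near zero field, their replica calculation for the Gibbs algorithm gives the PL for $\delta<1/2$ and not otherwise.

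Two questions remain. Does the same exponent decide the existence of the PL in every network built from such units? And when the PL exists, can the architecture push it far beyond the information-theoretic limit?

The purpose of this paper is to answer both questions. We consider $K$ Ising perceptrons with common Gaussian inputs, followed by an arbitrary known circuit. Let $\alpha_c$ be the number of examples per weight that the best algorithm needs for the PL as $N\to\infty$. We prove the following.

1. For $\delta\le1/2$, the PL exists in every network whose circuit depends on all its units. If the label noise is bounded away from zero, $\alpha_c$ equals an explicit counting bound up to a factor independent of the width and the circuit. For units with finite Fisher information, the PL exists in no network.
2. For sign units that play equivalent roles, $\alpha_c$ times the variance of the rule is at most $2\pi\ln2/(\pi-2)\approx3.815$. This constant is optimal.
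3. If in addition the circuit is a balanced Boolean function followed by output noise, the minimum-error algorithm has the PL within a factor $\pi/(\pi-2)$ of the Shannon limit. For noise-sensitive circuits, such as deep majority trees, the factor tends to one.

The main new tools are two inequalities, Lemmas 2 and 4. They bound from below the response of an arbitrary circuit to *correlated* errors in the local fields, with constants free of $K$.

In §2 we formulate the problem. Lower bounds are derived in §3. The conditions for the existence of the PL are given in §4, and the optimal constant for sign units in §5. In §6 we summarize the results and compare them with earlier work. Technical derivations are in the appendices.

## 2. Formulation

The input $x$ is a standard Gaussian vector in $\mathbb R^N$. The teacher is a uniformly random matrix $W\in\{\pm1\}^{K\times N}$, with rows $w_1,\dots,w_K$ and columns $\sigma_1,\dots,\sigma_N$. The local fields are $u=Wx/\sqrt N$, and their covariance given $W$ is $\Sigma=WW^{\mathsf T}/N$.

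Given $u$, the hidden outputs $h_j=\pm1$ are independent with means $P(u_j)$. As in [7], the function $P:\mathbb R\to[-1,1]$ is odd and non-decreasing, and

$$P(u)/u^\delta\to a>0\quad\text{as }u\downarrow0\qquad(\delta\ge0).\tag{1}$$

We speak of *sign units* when $P=\operatorname{sgn}$.

The label $r=\pm1$ has mean $F(h)$, where the *circuit* $F:\{\pm1\}^K\to[-1,1]$ is arbitrary. It represents all the upper layers together with any noise in them. Write $F(h)=\sum_A\hat F(A)\prod_{j\in A}h_j$, where $A$ runs over the subsets of $\{1,\dots,K\}$. The mean label given the input, which we call the rule, is

$$f_W(x)=f(u),\qquad f(u)=\sum_A\hat F(A)\prod_{j\in A}P(u_j).\tag{2}$$

The student knows $P$ and $F$ and receives a set $\mathcal D_p$ of $p=\lfloor\alpha NK\rfloor$ independent examples $(x^\mu,r_\mu)$. Except in Theorem 2 and its proof, $K$ and $F$ are fixed as $N\to\infty$.

Two matrices are *equivalent* if they differ by a permutation and sign changes of the rows. We say that the PL takes place at $\alpha$ if some algorithm returns a matrix equivalent to $W$ with probability tending to one. The threshold $\alpha_c\in[0,\infty]$ is the infimum of such $\alpha$.

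Whenever the PL takes place, maximum likelihood achieves it. Indeed, the posterior mass of the teacher's class tends to one, and the class has at most $2^KK!$ elements. Hence it contains every maximizer of the likelihood with probability tending to one. For sign units and a Boolean circuit followed by output noise, maximum likelihood is the minimum-error algorithm.

Let $\xi$ denote a standard Gaussian vector in $\mathbb R^K$, and put

$$v_A=\hat F(A)^2\big(\mathbb EP(\xi_1)^2\big)^{|A|},\qquad v(S)=\sum_{A\cap S\ne\emptyset}v_A,\qquad\lambda=K\min_{S\ne\emptyset}\frac{v(S)}{|S|}.\tag{3}$$

Thus $v(S)=\mathbb E\operatorname{Var}(f(\xi)\mid\xi_j,\ j\notin S)$ is the variance of the rule that is due to the units in $S$. The total variance is $v=v(\{1,\dots,K\})$. We have $\lambda>0$ exactly when $F$ depends on every unit.

We call $F$ *balanced* if $\hat F(\emptyset)=0$. We call it *homogeneous* if it is invariant under a transitive group of permutations of the units. Committee machines, parity machines and complete majority trees are homogeneous. For such circuits $v(S)\ge\sum_{A\neq\emptyset}v_A|A\cap S|/|A|=v|S|/K$, so that $\lambda=v$.

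We write $H$ for Shannon entropy, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\|\cdot\|$ for the $L^2$ norm. A label with mean $y$ has entropy $\ln2-\Phi(y)$, where

$$\Phi(y)=\sum_{n\ge1}\frac{y^{2n}}{2n(2n-1)}.$$

Note that $\Phi''(y)=1/(1-y^2)$, and that $\Phi(y)/y^2$ increases from $1/2$ to $\ln2$ on $(0,1]$.

## 3. Lower bounds

The first bounds come from counting information. The argument is the standard one for multiple-access and sparse recovery problems; see [11].

**Proposition 1.** *Suppose that the PL takes place at $\alpha$. Then*

$$\alpha\,\mathbb E\Phi(f(\xi))\ge\ln2.\tag{4}$$

*If $|F|\le k<1$, then for every real matrix $M$ with $K$ columns,*

$$\alpha K\,\mathbb E\operatorname{Var}(f(\xi)\mid M\xi)\ge2(1-k^2)\,H(\sigma_1\mid M\sigma_1).\tag{5}$$

*Proof.* Fano's inequality gives $H(W\mid\mathcal D_p)=o(N)$. The examples are independent given $W$. Therefore, with $\bar f=\mathbb E[f_W(x)\mid x,MW]$,

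$$NH(\sigma_1\mid M\sigma_1)-o(N)\le p\,I(W;r\mid x,MW)=p\,\big[\mathbb E\Phi(f(u))-\mathbb E\Phi(\bar f)\big].$$

The law of $u$ tends to that of $\xi$ in total variation. Taking $M=0$ gives (4).

If $|F|\le k$, the bracket is at most $\mathbb E(f(u)-\bar f)^2/(2(1-k^2))$. Since $Mu$ is a function of $(x,MW)$, we have $\mathbb E(f(u)-\bar f)^2\le\mathbb E\operatorname{Var}(f(\xi)\mid M\xi)+o(1)$. This gives (5). ∎

We say that the units have *finite Fisher information* if $\vartheta=\arcsin P$ is locally absolutely continuous and $\mathcal J=\mathbb E\vartheta'(\xi_1)^2<\infty$. This is the regular case of $\delta>1/2$. Examples are $P(u)=\frac12\operatorname{sgn}(u)\min(|u|^\delta,1)$ with $\delta>1/2$, and sign units with independent Gaussian noise added to their fields.

**Proposition 2.** *If the units have finite Fisher information, then $\alpha_c=\infty$.*

*Proof.* Let $\tilde W$ be $W$ with its first entry reversed. It has the same law as $W$, and it is not equivalent to $W$ with probability tending to one. Reveal the hidden outputs to the student. The Hellinger affinity of one example under the two teachers is then

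$$\mathbb E\cos\frac{\vartheta(u_1)-\vartheta(\tilde u_1)}2\ge1-\frac18\,\mathbb E\big(\vartheta(u_1)-\vartheta(\tilde u_1)\big)^2\ge1-\frac{\mathcal J}{2N}.$$

The last step uses the Hermite expansion of $\vartheta$ and the correlation $1-2/N$ of the two fields. The two error probabilities of any test between $W$ and $\tilde W$ thus add up to at least $\frac12(1-\mathcal J/2N)^{2p}$. This stays bounded away from zero for every finite $\alpha$. ∎

## 4. Perfect Learning

**Theorem 1.** *Let $P$ be odd and non-decreasing and satisfy (1).*

*(a) If $\delta\le1/2$, there is a constant $C$, depending only on $P$, such that $\alpha_c\le C/\lambda$ for every $K$ and every circuit $F$.*

*(b) If $|F|\le k<1$, then $\alpha_c\ge2(1-k^2)\ln2/\lambda$.*

*(c) If the units have finite Fisher information, then $\alpha_c=\infty$ for every $K$ and $F$.*

Part (b) is (5) with $M$ the projection on the coordinates outside a minimizing set $S$. Part (c) is Proposition 2. We prove (a) in a stronger form, in which the width may grow and the circuit may be unknown.

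For the rest of this section $\delta\le1/2$, and $c,C$ denote positive constants depending only on $P$. On $[0,1]$ put

$$\omega(t)=t^{1/2+\delta}\quad(\delta<1/2),\qquad\omega(t)=t\ln(e/t)\quad(\delta=1/2).$$

This function is increasing and concave, with $\omega(0)=0$ and $\omega(1)=1$. It also satisfies $t\ln(e/t)\le C\omega(t)$.

**Theorem 2.** *Let $\delta\le1/2$. Let $K$ and $F$ depend on $N$, with $K\le\sqrt N/\ln^3N$ and $\lambda\ge1/N$. Suppose that the student knows $P$ and a family $\mathcal F$ of circuits containing $F$. Assume that $\mathcal F$ is closed under permutations and sign changes of the units, and that $\ln|\mathcal F|\le N\omega(1/N)$. If $p\ge CNK/\lambda$, then $W$ can be recovered up to equivalence with probability tending to one.*

For a known circuit one can take $|\mathcal F|\le2^KK!$. This gives Theorem 1(a), and it also allows all widths $K\le N^\beta$ with $\beta<1/2-\delta$.

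### 4.1. Response to correlated errors

Let $\varrho(t)$ be the distance in $L^2[-2,2]$ from $P$ to the span of $1$ and $P(\cdot-t)$. The exponent $\delta$ enters the proof only through the following fact, which is derived in Appendix A.

**Lemma 1.** *There is $\tau_0\in(0,1]$, depending only on $P$, such that $\varrho(t)^2+\varrho(t+\tau)^2\ge c\,\omega(\tau^2)$ for all real $t$ and all $0\le\tau\le\tau_0$.*

An observer who knows the fields only approximately makes errors that may be strongly correlated between the units. One might fear that such errors cancel inside the circuit. The next lemma limits this cancellation for every circuit.

**Lemma 2.** *Let $u\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and $|\Sigma-I|\le\epsilon\le1/4$. Let $Y$ be jointly Gaussian with $u$, and put $E=\operatorname{Cov}(u\mid Y)$. Then*

$$\mathbb E\operatorname{Var}(f(u)\mid Y)\ge\Big(\frac{c\lambda}K-Ce^{-c/\epsilon}\Big)\sum_j\omega(E_{jj}).$$

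*Proof.* **Step 1: an independent component.** Let $u^+$ and $u^-$ be independent copies of $u$ given $Y$. The left side equals $\frac12\mathbb E(f(u^+)-f(u^-))^2$. The half difference $z=(u^+-u^-)/2$ has covariance $E/2$. It is independent of the midpoint, whose covariance satisfies

$$\Sigma-E/2\succeq\Sigma/2\succeq E/4+I/8.$$

Write the midpoint as a sum $y_1+y_2+\eta$ of independent Gaussian vectors, with $y_1\sim N(0,E/4)$ and $\eta\sim N(0,I/8)$. Putting $\zeta=y_1+y_2+z$, we get

$$u^+=\zeta+\eta,\qquad u^-=\zeta+\eta-2z,$$

where $\eta$ is independent of $(\zeta,z)$. Moreover,

$$\operatorname{Cov}(z\mid\zeta)\succeq\operatorname{Cov}(z\mid z+y_1,\,y_2)=E/6.\tag{6}$$

**Step 2: averaging over $\eta$.** Fix $(\zeta,z)$. The pairs $(u_j^+,u_j^-)$ are now independent for different $j$. Let $\chi_j$ be $P(u_j^+)$, centred and normalized as a function of $\eta_j$. By (2),

$$f(u^+)=\sum_Ac_A(\zeta)\prod_{j\in A}\chi_j,$$

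with coefficients that do not depend on $z$.

Let $\rho_j$ be the norm of the projection of $\chi_j$ on the span of $1$ and $P(u_j^-)$. The function $f(u^-)$ lies in the tensor product of these spans. The projections of the $\chi_j$ are centred and independent, so

$$\mathbb E_\eta\big(f(u^+)-f(u^-)\big)^2\ge\sum_Ac_A^2\Big(1-\prod_{j\in A}\rho_j^2\Big)\ge\sum_Ac_A^2\max_{j\in A}(1-\rho_j^2).\tag{7}$$

An empty maximum is read as zero.

**Step 3: averaging over $z$.** Let $J=\{j:|\zeta_j|\le1\}$. For $j\in J$ the density of $\zeta_j+\eta_j$ is at least $c$ on $[-2,2]$. Hence $1-\rho_j^2\ge c\,\varrho(2z_j)^2$.

Suppose $E_{jj}>0$. By (6), the law of $2z_j$ given $\zeta$ has a Gaussian density $\nu$ with variance at least $2E_{jj}/3$. With $\tau=\tau_0\sqrt{E_{jj}}$, Lemma 1 gives

$$2\,\mathbb E[\varrho(2z_j)^2\mid\zeta]\ge c\,\omega(\tau^2)\int\min\{\nu(t),\nu(t+\tau)\}\,dt\ge c\,\omega(E_{jj}).$$

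The mean of a maximum is at least the maximum of the means. So the conditional mean of (7) given $\zeta$ is at least

$$c\sum_Ac_A^2\max_{j\in A\cap J}\omega(E_{jj})=c\int_0^1U_{S_t}(\zeta)\,dt,\tag{8}$$

where

$$S_t=\{j:\omega(E_{jj})>t\},\qquad U_S(\zeta)=\sum_{A\cap S\cap J\ne\emptyset}c_A(\zeta)^2\in[0,1].$$

**Step 4: averaging over $\zeta\sim N(0,\Sigma-I/8)$.** The mean of $U_S$ is the mean conditional variance of $f(\zeta+\eta)$, given $\zeta$ and the $\eta_j$ with $j\notin S\cap J$.

First let $\Sigma=I$. The conditional means of the factors $P(\zeta_j+\eta_j)$ are then independent and centred. Their second moments equal $\mathbb EP(\xi_1)^2$ for $j\notin S$. For $j\in S$ they are smaller by a factor $1-c_1$, where $c_1>0$ depends only on $P$. Thus

$$\mathbb EU_S=\sum_Av_A\big(1-(1-c_1)^{|A\cap S|}\big)\ge c_1v(S)\ge c_1\lambda|S|/K.$$

For general $\Sigma$, consider the logarithm of the density of $\zeta$ relative to $N(0,\frac78I)$. It is a quadratic polynomial with $L^2$ norm $O(\epsilon)$ under the latter law. By the hypercontractive tail bound [13, Ch. 9 and 11], it is below $-1$ with probability at most $Ce^{-c/\epsilon}$. Hence

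$$\mathbb EU_S\ge e^{-1}|S|\big(c_1\lambda/K-Ce^{-c/\epsilon}\big)$$

for every $S$. Insert this in (8) and use $\int_0^1|S_t|\,dt=\sum_j\omega(E_{jj})$. ∎

### 4.2. Distance between teacher and student

We shall apply Lemma 2 with $Y$ equal to the fields of the student. For continuous weights this would give nothing, because a student could span the same subspace as the teacher with quite different rows. For Ising weights this is typically impossible.

Call $W$ *regular* if $|\Sigma-I|\le1/\ln^2N$ and every $w\in\{\pm1\}^N$ satisfies

$$\operatorname{dist}\big(w,\operatorname{span}(w_1,\dots,w_K)\big)^2\ge c_0\min_{l,\pm}|w\pm w_l|^2.\tag{9}$$

**Lemma 3.** *For a suitable absolute constant $c_0>0$ and $K\le\sqrt N/\ln^3N$, a uniformly random $W$ is regular with probability tending to one.*

This is an empirical version of the theorem of Friedgut, Kalai and Naor [12]. See Appendix B.

**Proposition 3.** *Let $K$ and $\lambda$ be as in Theorem 2, let $N$ be large, and let $W$ and $W'$ be regular. After $W'$ is replaced by a suitable equivalent matrix, every function $g$ of $W'x$ satisfies*

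$$\|f_W-g\|^2\ge\frac{c\lambda}K\sum_j\omega(d_j),\tag{10}$$

*where $d_j$ is the fraction of entries in which $w_j$ and $w'_j$ differ.*

*Proof.* Put $d_j^*=\min_{l,\pm}|w_j\pm w'_l|^2/4N$. Two distinct indices $j,j'$ with $d_j^*,d_{j'}^*<1/5$ cannot have the same minimizing $l$, since that would force $|\Sigma_{jj'}|>1/5$. So we can reorder the rows of $W'$ and change their signs to get $d_j=d_j^*$ whenever $d_j^*<1/5$. Then $d_j\le5d_j^*$ for all $j$.

Take $Y=W'x$ in Lemma 2. Here $NE_{jj}$ is the squared distance from $w_j$ to the row space of $W'$. So $E_{jj}\ge4c_0d_j^*$, by (9) for $W'$. The term $Ce^{-c\ln^2N}$ is negligible compared with $\lambda/K\ge N^{-3/2}$. Finally, $\|f_W-g\|^2\ge\mathbb E\operatorname{Var}(f(u)\mid Y)$, and the concavity of $\omega$ gives (10). ∎

### 4.3. Proof of Theorem 2

The student minimizes $\sum_\mu(r_\mu-g(x^\mu))^2$ over the rules $g$ given by a regular matrix $W'$ and a circuit in $\mathcal F$. By Lemma 3 we may assume that the teacher is regular, so that it is one of the candidates.

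Fix a candidate $g$ and put $\Delta=f_W-g$. Its excess loss on one example is $\Delta^2+2\Delta(r-f_W)$. By Hoeffding's lemma and $\Delta^2\le4$,

$$\mathbb E\big[e^{-(\Delta^2+2\Delta(r-f_W))/4}\,\big|\,x\big]\le e^{-\Delta^2/8}\le1-\Delta^2/12.$$

Hence $g$ does at least as well as the teacher with probability at most $e^{-p\|\Delta\|^2/12}$.

Since $P$ is odd and $\mathcal F$ is closed under the symmetries, every candidate can be represented with $W'$ arranged as in Proposition 3. At most $\prod_j\binom N{Nd_j}$ matrices have given distances $(d_j)$. The probability of failure is therefore at most

$$|\mathcal F|\,\big[(1+\Xi)^K-1\big],\qquad\Xi=\sum_{n=1}^N\binom Nn\exp\Big(-\frac{c\,p\lambda}K\,\omega(n/N)\Big).\tag{11}$$

Now $\ln\binom Nn\le n\ln(eN/n)\le CN\omega(n/N)$. If $p\lambda/(NK)$ exceeds a large enough constant, then $\Xi\le Ne^{-4N\omega(1/N)}$. Since $N\omega(1/N)\ge\ln N$ for large $N$, the bound (11) tends to zero. ∎

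## 5. The optimal constant for sign units

In this section $P=\operatorname{sgn}$, so that $v_A=\hat F(A)^2$. Put

$$b_n=\int_0^1\Big(1-\cos\frac{\pi y}2\Big)\,d(y^n),\qquad B=K\min_j\sum_{A\ni j}\frac{b_{|A|}}{|A|}\,\hat F(A)^2.\tag{12}$$

The numbers $b_n$ increase from $b_1=1-2/\pi$ to the limit $1$.

**Theorem 3.** *For sign units, every $K$ and every circuit $F$,*

$$\alpha_c\le\frac{\ln2}{\gamma B}$$

*with $\gamma=1/2$. If $|F|\equiv k$ for some $k\in(0,1]$, the same bound holds with $\gamma=\Phi(k)/k^2$.*

### 5.1. Entropy of the posterior

The union bound of §4 loses a constant factor. We replace it by a bound on the entropy of the posterior.

For a symmetric matrix $0\preceq Q\preceq I$, let $u,u'$ be jointly Gaussian standard vectors with cross-covariance $Q$, and put

$$V(Q)=\tfrac12\,\mathbb E\big(f(u)-f(u')\big)^2.$$

Let $m(t)$ be the minimum mean square error of a uniform sign observed in Gaussian noise at signal-to-noise ratio $t$. The conditional entropy of this sign is $\mathcal H(t)=\frac12\int_t^\infty m(t')\,dt'$ [18]. Define

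$$s(q)=\inf_{t\ge0}\Big[\mathcal H(t)+\frac t2(1-q)\Big]=\frac12\int_0^\infty\min\{m(t),1-q\}\,dt.\tag{13}$$

Functions are applied to symmetric matrices through their eigenvalues.

**Proposition 4.** *Let $\max|F|<1$, and let $\gamma$ be as in Theorem 3. If*

$$\alpha K\gamma\,V(Q)\ge\operatorname{tr}s(Q)\qquad\text{for all }0\preceq Q\preceq I,\tag{14}$$

*then $H(W\mid\mathcal D_p)=o(N)$.*

This is what one side of the replica-symmetric formula of [9] leads one to expect. A direct proof for the present model is given in Appendix C.

The remaining problem is to verify (14) for all circuits and all matrices at once. We compare both sides with the function

$$\varphi(q)=\frac{\arccos q-(1-q)}{\pi/2-1}.$$

In Appendix D we show that

$$s(q)\le\varphi(q)\ln2\qquad(0\le q\le1).\tag{15}$$

### 5.2. A spectral inequality

**Lemma 4.** *For every circuit and every $0\preceq Q\preceq I$, we have $V(Q)\ge(B/K)\operatorname{tr}\varphi(Q)$.*

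*Proof.* Let $T_n$ be the symmetric tensor of Hermite coefficients of $f$ of degree $n$. We normalize it so that $\mathbb Ef(u)f(u')=\sum_n\langle T_n,Q^{\otimes n}T_n\rangle$.

Join $Q$ to $I$ by the path $Q_t=\max(Q,t)$, $0\le t\le1$. Its derivative is the spectral projection $\Pi_t=\mathbf 1(Q<t)$, and $Q_t\succeq tI$. Therefore

$$V(Q)=\int_0^1\sum_{n\ge1}n\big\langle T_n,(\Pi_t\otimes Q_t^{\otimes(n-1)})T_n\big\rangle\,dt\ge\int_0^1\sum_{n\ge1}nt^{n-1}\big\langle T_n,(\Pi_t\otimes I^{\otimes(n-1)})T_n\big\rangle\,dt.$$

Let $f_t$ be obtained from $f$ by multiplying its component of degree $n$ by $t^{n/2}$. The last inequality reads

$$V(Q)\ge\int_0^1t^{-1}\,\mathbb E|\Pi_t\nabla f_t(\xi)|^2\,dt.\tag{16}$$

The function $f_t$ is given by (2) with $P$ replaced by the smooth odd function $P_t(y)=\mathbb E\operatorname{sgn}(\sqrt t\,y+\sqrt{1-t}\,\xi_1)$. Put $\kappa(t)=\frac2\pi\arcsin t$. The Hermite expansion of the sign function gives

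$$\mathbb EP_t(\xi_1)^2=\kappa(t),\qquad\operatorname{Var}P_t'(\xi_1)=t\,\big(\kappa'(t)-\kappa'(0)\big).$$

We have $\partial_jf_t=P_t'(\xi_j)D_j$, where $D_j$ does not depend on $\xi_j$, and

$$\mathbb ED_j^2=\Theta_j(t):=\sum_{A\ni j}\hat F(A)^2\kappa(t)^{|A|-1}.$$

For a vector $\theta$, write

$$\theta\cdot\nabla f_t=\sum_j\theta_j\big(P_t'(\xi_j)-\mathbb EP_t'\big)D_j+(\mathbb EP_t')\sum_j\theta_jD_j.$$

As a function of $\xi_j$, the $j$-th term of the first sum is even and centred. Every other term is a constant plus a multiple of the odd function $P_t(\xi_j)$. So the $j$-th term is orthogonal to all the others, and

$$\mathbb E(\theta\cdot\nabla f_t)^2\ge t\,\big(\kappa'(t)-\kappa'(0)\big)\sum_j\theta_j^2\,\Theta_j(t).$$

Sum this over an orthonormal basis of the range of $\Pi_t$ and insert it in (16). We get

$$V(Q)\ge\sum_j\int_0^1(\Pi_t)_{jj}\,\Theta_j(t)\,\big(\kappa'(t)-\kappa'(0)\big)\,dt.$$

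The weight $\kappa'(t)-\kappa'(0)$ is proportional to the probability density $-\varphi'(t)$. Both $(\Pi_t)_{jj}$ and $\Theta_j(t)$ are non-decreasing in $t$. By Chebyshev's association inequality, the $j$-th integral is at least

$$\varphi(Q)_{jj}\int_0^1\Theta_j(t)\big(\kappa'(t)-\kappa'(0)\big)\,dt.$$

Substitute $y=\kappa(t)$ and use $\kappa'(0)/\kappa'(t)=\cos(\pi y/2)$. The last integral becomes $\sum_{A\ni j}\hat F(A)^2b_{|A|}/|A|$, which is at least $B/K$. ∎

### 5.3. Proof of Theorem 3

We may assume $B>0$, and then $\lambda>0$. We may also assume $\max|F|<1$. Indeed, the student can reverse the labels with a small probability. This multiplies $F$ by a factor close to one, and the claimed bounds are continuous in that factor.

Take $\alpha=\ln2/(\gamma B)$. Lemma 4 and (15) give (14), so that $H(W\mid\mathcal D_p)=o(N)$. Apply Markov's inequality to $-\ln\mathbb P(W\mid\mathcal D_p)$. It shows that the examples determine a list of $e^{o(N)}$ matrices which contains $W$ with probability tending to one.

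Fix $\epsilon>0$. Use $\epsilon N$ fresh examples to run the algorithm of §4.3 on the regular members of the list. Here $\omega(d)=\sqrt d$. Choose $d_0>0$ so small that

$$d\ln(e/d)\le\frac{c\,\epsilon\lambda}{2K}\sqrt d\qquad\text{for }d\le d_0,$$

with $c$ as in (11).

There are $e^{o(N)}$ candidates with $\max_jd_j>d_0$. By (10), each does as well as the teacher with exponentially small probability. The other wrong candidates are covered by (11) with the sum restricted to $n\le d_0N$. That restricted sum is at most $N\exp(-c\epsilon\lambda\sqrt N/2K)$, which tends to zero.

Thus the PL takes place at every load above $\alpha+\epsilon/K$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### 5.4. Homogeneous networks

A sequence of balanced Boolean functions $F_0$ is *noise sensitive* [14] if $\sum_{|A|\le n}\hat F_0(A)^2\to0$ for every fixed $n$.

**Theorem 4.** *Consider sign units and a non-constant homogeneous circuit $F$ of any width.*

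*(a) We have*

$$\alpha_c\,v\le\frac{2\pi\ln2}{\pi-2}.$$

*If $F$ is balanced, then also $\alpha_cv\ge1$. Neither constant can be improved, even among balanced circuits.*

*(b) Let $F=kF_0$, where $F_0$ is a balanced Boolean function and $0<k\le1$. This means that the output is reversed with probability $(1-k)/2$. Let $\alpha_{\rm Sh}=\ln2/\Phi(k)$ be the Shannon limit. Then*

$$1\le\frac{\alpha_c}{\alpha_{\rm Sh}}\le\Big(\sum_{A\ne\emptyset}b_{|A|}\hat F_0(A)^2\Big)^{-1}\le\frac\pi{\pi-2}.$$

*The ratio tends to one along every noise-sensitive sequence of such functions, uniformly in $k$. The minimum-error algorithm has the PL for every $\alpha>\alpha_c$.*

*Proof.* By homogeneity, the sum in (12) does not depend on $j$. Hence

$$B=\sum_{A\ne\emptyset}b_{|A|}\hat F(A)^2\ge(1-2/\pi)\,v,$$

and Theorem 3 gives the upper bounds. The lower bounds follow from (4), since $\mathbb E\Phi(f)\le v\ln2$ for balanced $F$ and $\mathbb E\Phi(f)=\Phi(k)$ in case (b). The limit in (b) follows from $b_n\to1$. The last claim of (b) was shown in §2.

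It remains to prove that the constants in (a) are optimal. The noiseless parity machine has $v=1$ and $\alpha_c\le1/b_K$, which tends to one as $K\to\infty$.

For the upper constant, take the linear committee $F(h)=(k/K)\sum_jh_j$ with $0<k<1$, and take $M=(1,\dots,1)$ in (5). The squared correlation of $f(\xi)$ and $M\xi$ is $2/\pi$. So $\mathbb E\operatorname{Var}(f(\xi)\mid M\xi)\le(1-2/\pi)v$. Also $H(\sigma_1\mid M\sigma_1)\ge K\ln2-\ln(K+1)$. Therefore

$$\alpha_c\,v\ge\frac{2\pi(1-k^2)}{\pi-2}\Big(\ln2-\frac{\ln(K+1)}K\Big).$$

Let $K\to\infty$ and $k\to0$. ∎

As an example, let $F_0$ be the complete ternary majority tree of depth $L$. Its generating function $\sum_A\hat F_0(A)^2\rho^{|A|}$ is the $L$-th iterate of $\rho\mapsto(3\rho+\rho^3)/4$. This tends to zero for $0\le\rho<1$, so the sequence is noise sensitive. Without noise, the threshold of this network therefore tends to exactly one example per first-layer weight as the depth grows.

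## 6. Summary and Discussion

We studied $K$ perceptrons with uniformly random Ising weights and common Gaussian inputs, followed by an arbitrary known circuit. The response $P$ of a unit was odd and non-decreasing, with exponent $\delta$ at the origin. For $N\to\infty$ at fixed $K$ we obtained the following results.

**Conditions for the PL**

- If $\delta\le1/2$ and the circuit depends on every unit, the PL exists and $\alpha_c\le C/\lambda$, where $C$ depends only on $P$.
- If $|F|\le k<1$, then $\alpha_c\ge2(1-k^2)\ln2/\lambda$.
- If the units have finite Fisher information, the PL does not exist.

In particular, fix $P$ with $\delta\le1/2$ and fix $k<1$. A family of networks with $|F|\le k$ then has bounded thresholds if and only if $\lambda$ is bounded away from zero on the family.

**Thresholds of homogeneous networks of sign units**

- The supremum of $\alpha_cv$ over all such networks is $2\pi\ln2/(\pi-2)$.
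- For balanced Boolean circuits with output noise, $\alpha_c$ lies within a factor $\pi/(\pi-2)$ of the Shannon limit. The factor tends to one for noise-sensitive circuits.

Seung's theory [5] takes as its input the number of students at a given distance from the teacher. Proposition 3 bounds this number for the regular students of every network. This is why the exponent of [6, 7], found for one perceptron, governs all architectures.

At the boundary $\delta=1/2$, the calculation in [7] gives exponential decay and no PL. There is no conflict with Theorem 1. That calculation concerns the Gibbs algorithm based on the number of errors, whereas the student of §4.3 fits the mean label.

The closest rigorous results are the replica formulas for the free entropy. Barbier et al. [8] proved the formula for one unit, which locates the load at which the error vanishes asymptotically. Aubin et al. [9] proved it for fixed $K$, under a technical assumption which they note can now be circumvented. For each circuit, their formula is a variational problem over $K\times K$ matrices. To our knowledge, no bound on the threshold that is uniform over circuits had been derived from it. A formula for the free entropy also does not by itself give exact recovery.

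The constant $\pi/(\pi-2)$ has a simple meaning. A fraction $2/\pi$ of the variance of a sign unit is linear in its field. In a wide committee this part is learnt without identifying any single unit, as is familiar from the unspecialized phase [3, 9, 10]. Theorem 4 shows that no homogeneous architecture wastes a larger fraction.

Our algorithms use exhaustive search, and we make no claim about polynomial time. We do not claim that $\pi/(\pi-2)$ is optimal within the Boolean circuits of Theorem 4(b). Widths proportional to $N$, studied by the replica method in [10], are not covered.

## Appendix A. Derivation of Lemma 1

We work in $L^2[-1,1]$ modulo constants. Put $P_\pm(y)=P(y\pm\tau/2)$. Shift the variable by $\mp\tau/2$ in the definitions of $\varrho(t)$ and $\varrho(t+\tau)$. This shows that $P_-$ and $P_+$ lie within $\varrho(t)$ and $\varrho(t+\tau)$, respectively, of the span of the single function $P(y-t-\tau/2)$.

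Write $P_\pm=P_{\rm o}\pm P_{\rm e}$. Since $P$ is odd, $P_{\rm o}$ is odd and $P_{\rm e}$ is even, so they are orthogonal. By the parallelogram law and Bessel's inequality,

$$\varrho(t)^2+\varrho(t+\tau)^2\ge2\min\big(\|P_{\rm o}\|^2,\|P_{\rm e}\|^2\big).$$

For small $\tau$ we have $\|P_{\rm o}\|\ge c$. Also $0\le\int_{-1}^1P_{\rm e}\le\tau$, so that $\|P_{\rm e}\|^2\ge\int_{-1}^1P_{\rm e}^2-\tau^2$. Since $\tau^2=o(\omega(\tau^2))$, it suffices to show that $\int_{-1}^1P_{\rm e}^2\ge c\,\omega(\tau^2)$ for small $\tau$.

For $\delta<1/2$, this follows from $P_{\rm e}(y)\ge P(\tau/4)\ge c\tau^\delta$ on $|y|\le\tau/4$.

For $\delta=1/2$, monotonicity and (1) give $\ell_0\in(0,1/4)$ such that, for $\tau\le\ell\le\ell_0$,

$$\int_\ell^{4\ell}P_{\rm e}\ge\frac\tau2\big[P(7\ell/2)-P(3\ell/2)\big]\ge c\,\tau\sqrt\ell.$$

By the Cauchy–Schwarz inequality, $\int_\ell^{4\ell}P_{\rm e}^2\ge c\tau^2$. Summing over $\ell=\tau,4\tau,16\tau,\dots$ up to $\ell_0$ gives $c\tau^2\ln(1/\tau)$. ∎

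## Appendix B. Derivation of Lemma 3

The condition on $\Sigma$ follows from $\mathbb E|\Sigma-I|^2\le K^2/N$ and Markov's inequality. For (9) we combine the hypercontractive proof of the Friedgut–Kalai–Naor theorem [13, §9.1] with the small-ball method [15].

Let $\theta\in\mathbb R^K$ with $t=|\theta|^2\le2$, and put $t_1=\max_l\theta_l^2$. The distance $\rho$ from $\theta$ to the nearest signed coordinate vector satisfies

$$\rho^2=t-t_1+(1-\sqrt{t_1})^2\le\min\big\{t+1,\ 5(t-t_1)+2(1-t)^2\big\}.$$

For a uniform $\sigma\in\{\pm1\}^K$, the polynomial $X=(\theta\cdot\sigma)^2-1$ has

$$\mathbb EX^2=(t-1)^2+2\Big(t^2-\sum_l\theta_l^4\Big)\ge(t-1)^2+2t(t-t_1)\ge\rho^2/6.$$

In the last step, use the first bound on $\rho^2$ for $t<1/2$ and the second for $t\ge1/2$.

Bonami's inequality gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge\rho/5$ with probability at least $1/144$. On that event $\big||\theta\cdot\sigma|-1\big|\ge\rho/15$.

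The sets $\{\sigma:\big||\theta\cdot\sigma|-1\big|\ge y\}$ are fixed Boolean combinations of four half-spaces. So they form a class of VC dimension $O(K)$. By the Vapnik–Chervonenkis inequality, with probability tending to one the following holds for all such $\theta$ at once: at least $N/288$ columns satisfy $\big||\theta\cdot\sigma_i|-1\big|\ge\rho/15$.

Now let $W^{\mathsf T}\theta$ be the projection of $w\in\{\pm1\}^N$ on the row space. Since $\frac12I\preceq\Sigma\preceq2I$, we have $|\theta|^2\le2$. The entries of $w$ are $\pm1$, so

$$|w-W^{\mathsf T}\theta|^2\ge\frac N{288}\Big(\frac\rho{15}\Big)^2.$$

Some signed row lies within $\sqrt{2N}\rho$ of $W^{\mathsf T}\theta$. The triangle inequality gives (9). ∎

## Appendix C. Derivation of Proposition 4

We remove the examples one at a time and compensate with side information. This is the idea of adaptive interpolation [16]. The use of contact points to obtain concentration comes from the Hamilton–Jacobi approach [17]. In this appendix constants may depend on $K$, $F$ and $\alpha$.

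### C.1. Side information

For $n\ge0$ and a matrix $\Lambda\succeq0$, let $\mathcal G$ consist of:

- $n$ examples;
- the vectors $y_i=\Lambda^{1/2}\sigma_i+\xi^{(i)}$ for $i\le N$, with independent standard Gaussian noises;
- the positions and values of $R$ columns drawn uniformly with replacement, where $R$ is uniform on $\{0,\dots,\lfloor\sqrt N\rfloor\}$.

Put $L=-\ln\mathbb P(W\mid\mathcal G)$ and $\bar\sigma_i=\mathbb E[\sigma_i\mid\mathcal G]$. Define

$$\Psi_n(\Lambda)=\frac{\mathbb EL}N,\qquad\hat E=\frac1N\sum_i(\sigma_i-\bar\sigma_i)(\sigma_i-\bar\sigma_i)^{\mathsf T},\qquad E_n(\Lambda)=\mathbb E\hat E.$$

The matrix I-MMSE identity [18] states that $\nabla\Psi_n=-E_n/2$. We have $0\preceq E_n\preceq I$, and $E_n$ is non-increasing in $\Lambda$. In particular, $\Psi_n$ is non-increasing and $\frac12\sqrt K$-Lipschitz.

Without examples,

$$\Psi_0(\Lambda)\le\operatorname{tr}\mathcal H(\Lambda).\tag{17}$$

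To see this, discard the revealed columns and integrate the I-MMSE identity along the path $\min(\Lambda,t)$, $t\ge0$. The derivative of the path is the projection $\mathbf 1(\Lambda>t)$. Since $\min(\Lambda,t)\preceq tI$, the error matrix on the path is at least $m(t)I$. So the entropy per column falls from $K\ln2$ by at least

$$\frac12\int_0^\infty m(t)\operatorname{tr}\mathbf 1(\Lambda>t)\,dt=K\ln2-\operatorname{tr}\mathcal H(\Lambda).$$

All estimates below are uniform in $n\le p$ and in $\Lambda$ in a bounded set. We shall also use a continuity property. For a centred Gaussian pair $(u,u')$, the quantity $\mathbb E(f(u)-f(u'))^2$ is a uniformly continuous function of the joint covariance, as long as both marginal covariances stay near $I$. This follows by approximating $f$ with bounded continuous functions.

### C.2. Concentration of $L$

We claim that

$$\mathbb E|L-\mathbb EL|=o(N).\tag{18}$$

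Discarding the revealed columns increases $L$ by a non-negative variable of mean at most $\sqrt NK\ln2$. Without them, $L=\ln\sum_{W'}\ell(W')-\ln\ell(W)$, where

$$\ln\ell(W')=\sum_\mu\ln\big(1+r_\mu f_{W'}(x^\mu)\big)+\sum_i\Big(y_i\cdot\Lambda^{1/2}\sigma_i'-\tfrac12\sigma_i'\cdot\Lambda\sigma_i'\Big).$$

Since $\max|F|<1$, replacing one example changes $L$ by $O(1)$. Replacing $y_i$ by $y_i'$ changes it by $O(|y_i-y_i'|)$. The Efron–Stein inequality gives $\operatorname{Var}(L\mid W)=O(N)$.

Next, $\mathbb E[L\mid W]$ is $O(N)$ and is invariant under permutations of the columns. Take two independent teachers $W$ and $\tilde W$. With probability tending to one, their covariances are near $I$, and after a permutation they agree in all but $N^{2/3}$ columns. Then $\|f_W-f_{\tilde W}\|=o(1)$.

Use the same inputs and noises for the two teachers, and couple their labels optimally. In the mean only $o(N)$ labels differ, and only $o(N)$ of the $y_i$ differ, each by $O(1)$. Both terms of $L$ therefore change by $o(N)$ in the mean. So $\mathbb E[L\mid W]$ concentrates as well, which proves (18).

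### C.3. The information in one example

Fix $\epsilon>0$ and define

$$\tilde\Psi_n(\Lambda)=\max_{\Lambda'\succeq0}\Big[\Psi_n(\Lambda')-\frac{|\Lambda-\Lambda'|^2}{2\epsilon}\Big].$$

By the Lipschitz bound, $\Psi_n\le\tilde\Psi_n\le\Psi_n+K\epsilon/8$, and any maximizer $\Lambda^*$ lies within $\epsilon\sqrt K$ of $\Lambda$. Assume that $\Lambda\succeq2\epsilon\sqrt KI$. Then $\Lambda^*$ is an interior point, and with $E=E_n(\Lambda^*)$ we have

$$\Lambda-\Lambda^*=\epsilon E/2.\tag{19}$$

We show that for $n\ge1$,

$$N\big[\Psi_{n-1}(\Lambda^*)-\Psi_n(\Lambda^*)\big]\ge\gamma V(I-E)-o(1).\tag{20}$$

In the rest of this subsection, $\mathcal G$ is taken at $(n,\Lambda^*)$.

**The matrix $\hat E$ concentrates.** Fix a unit vector $\theta$. Observe in addition the processes $t\,\theta\cdot\sigma_i+\beta_i(t)$, where the $\beta_i$ are independent Brownian motions. At time $t$ this is equivalent to replacing $\Lambda^*$ by $\Lambda^*+t\theta\theta^{\mathsf T}$. Let $L(t)$ and $X(t)=\theta\cdot\hat E(t)\theta$ be the corresponding variables. Itô's formula gives

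$$dL=\sum_i\theta\cdot(\bar\sigma_i(t)-\sigma_i)\,d\beta_i-\frac N2X(t)\,dt.\tag{21}$$

The maximality of $\Lambda^*$, together with (19), gives

$$\int_0^t\big(\mathbb EX(0)-\mathbb EX(\tau)\big)\,d\tau\le t^2/\epsilon.$$

Since $\bar\sigma_i(t)$ is a martingale, the integrand equals $N^{-1}\sum_i\mathbb E\big(\theta\cdot(\bar\sigma_i(\tau)-\bar\sigma_i(0))\big)^2$. So $\mathbb E|X(\tau)-X(0)|$ is at most a constant times its square root. By (21),

$$\mathbb E\Big|X(0)-\frac2{Nt}\big(L(0)-L(t)\big)\Big|\le C\Big(\sqrt{t/\epsilon}+\frac1{\sqrt{Nt}}\Big).$$

Apply (18), let $N\to\infty$, and then let $t\to0$. As $\theta$ is arbitrary, we obtain $\mathbb E|\hat E-E|\to0$.

**The overlap concentrates.** Here we use the pinning argument of [19]. Revealing one more random column lowers $N^{-1}\sum_iH(\sigma_i\mid\mathcal G)$ by $N^{-2}\sum_{i,i'}I(\sigma_i;\sigma_{i'}\mid\mathcal G)$. Averaging over $R$ and telescoping, we find

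$$\frac1{N^2}\sum_{i,i'}I(\sigma_i;\sigma_{i'}\mid\mathcal G)\le\frac{K\ln2}{\sqrt N}.$$

Let $W'$ be an independent copy of $W$ given $\mathcal G$. The matrix $WW'^{\mathsf T}/N+\hat E-\Sigma$ is an average over the columns of bounded terms with conditional mean zero. By the last display and Pinsker's inequality, its mean square tends to zero. Hence $WW'^{\mathsf T}/N-(I-E)\to0$ in probability.

**Conclusion.** The examples are independent and identically distributed given $W$, so $\Psi_{n-1}-\Psi_n\ge\Psi_n-\Psi_{n+1}$. For a fresh input $x$, put $\bar f=\mathbb E[f_W(x)\mid x,\mathcal G]$. Then

$$N(\Psi_n-\Psi_{n+1})=\mathbb E\Phi(f_W)-\mathbb E\Phi(\bar f)\ge\gamma\,\mathbb E(f_W-\bar f)^2=\frac\gamma2\,\mathbb E(f_W-f_{W'})^2.$$

For $\gamma=1/2$ the inequality follows from $\Phi''\ge1$. For $|F|\equiv k$ it follows from $\Phi(\bar f)\le\Phi(k)\bar f^2/k^2$. By the continuity property, the right side equals $\gamma V(I-E)+o(1)$. This proves (20).

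### C.4. The interpolation

Take the minimizer in (13) and truncate it at a point where $\mathcal H\le\epsilon$. This gives a bounded function $t(q)\ge0$ with

$$\mathcal H(t(q))+\tfrac12t(q)(1-q)\le s(q)+\epsilon.$$

Start from $\Lambda_p=2\epsilon\sqrt KI$. Given $\Lambda_n$, let $\Lambda^*$ be a maximizer for $\tilde\Psi_n(\Lambda_n)$, and put

$$Q_n=I-E_n(\Lambda^*),\qquad\Delta_n=t(Q_n),\qquad\Lambda_{n-1}=\Lambda_n+\Delta_n/p.$$

This path stays in a bounded set. Use $\Lambda^*$ as a trial point for $\tilde\Psi_{n-1}(\Lambda_{n-1})$. Then (19), (20) and (14) give

$$\begin{aligned}\tilde\Psi_n(\Lambda_n)-\tilde\Psi_{n-1}(\Lambda_{n-1})&\le\frac1p\Big[\frac12\operatorname{tr}\Delta_n(I-Q_n)-\alpha K\gamma V(Q_n)+o(1)\Big]\\&\le\frac1p\big[-\operatorname{tr}\mathcal H(\Delta_n)+K\epsilon+o(1)\big].\end{aligned}$$

The function $\mathcal H$ is convex, and hence so is $\Lambda\mapsto\operatorname{tr}\mathcal H(\Lambda)$. Since $\Lambda_0\succeq p^{-1}\sum_n\Delta_n$, the bound (17) yields

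$$\tilde\Psi_0(\Lambda_0)\le\frac1p\sum_{n=1}^p\operatorname{tr}\mathcal H(\Delta_n)+\frac{K\epsilon}8.$$

Adding these inequalities, we get $\tilde\Psi_p(\Lambda_p)\le2K\epsilon+o(1)$. By the Lipschitz bound, $\Psi_p(0)\le C\epsilon+o(1)$. Finally,

$$H(W\mid\mathcal D_p)\le N\Psi_p(0)+\sqrt NK\ln2,$$

and $\epsilon$ is arbitrary. ∎

## Appendix D. Derivation of (15)

The observation of a uniform sign at signal-to-noise ratio $t$ has density $e^{-t/2}\cosh(\sqrt t\,y)$ relative to the standard Gaussian law. The posterior variance is $1/\cosh^2(\sqrt t\,y)$. Hence $m(t)=e^{-t/2}\,\mathbb E[1/\cosh(\sqrt t\,\xi_1)]$. Jensen's inequality and $\cosh\ge1$ give

$$e^{-t}\le m(t)\le e^{-t/2}.$$

Put $c_*=\ln2/(\pi/2-1)$, so that $1.214<c_*<1.215$.

For $q\le0.85$, the lower bound on $m$ gives

$$\ln2-s(q)=\frac12\int_0^\infty\big(m(t)-1+q\big)_+\,dt\ge\frac12\big[q+(1-q)\ln(1-q)\big]\ge\frac{q^2}4+\frac{q^3}{12}\ge\frac{q^3}3.$$

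The ratio $(\arcsin q-q)/q^3$ is increasing, and it is below $0.271$ at $q=0.85$. Therefore

$$(1-\varphi(q))\ln2=c_*(\arcsin q-q)\le q^3/3\le\ln2-s(q).$$

For $y=1-q\le0.15$, the upper bound on $m$ gives

$$s(q)\le y\ln(e/y)\le2e^{-1/2}\sqrt y\le1.214\sqrt y.$$

On the other hand, $\arccos(1-y)\ge\sqrt{2y}$. So $\varphi(q)\ln2\ge c_*(\sqrt{2y}-y)\ge c_*\sqrt y\ge s(q)$. ∎
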